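# Optimal Compression of Nonlinear Parametric Maps via a Weyl Law for Active Subspaces and POD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic accuracy of reduced basis surrogates for a class of nonlinear parametric maps with Matérn inputs. The class includes the lognormal diffusion benchmarks of operator learning, with no restriction on the variance. We prove that the eigenvalues of the active subspace (AS) operator and of the proper orthogonal decomposition (POD) obey the same Weyl law, with the same explicit constant. The best map from $r$ AS coordinates to $r$ POD coordinates is asymptotically optimal with constant one. It matches every surrogate with an $r$-dimensional output space, however nonlinear its encoder, and every surrogate using $r$ linear measurements, however nonlinear its decoder. Karhunen–Loève truncation loses an explicit factor. A number of Jacobian samples independent of the rank gives a nearly optimal input basis. A second Weyl law bounds the depth of reduced basis residual networks from below, and for the Poisson benchmark we attain the resulting exponent.

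## 1. Introduction

We study how accurately a parametric map $m\mapsto q$ between function spaces can be represented in $r$ input and $r$ output coordinates. Surrogates of this form replace expensive PDE solves in inference, design and uncertainty quantification. Their coordinates are fixed before training, so they impose an error floor that no latent network can remove.

O'Leary-Roseberry, Du, Chaudhuri, Martins, Willcox and Ghattas [1] connect an AS or Karhunen–Loève expansion (KLE) basis for the input to a POD basis for the output by a residual network (ResNet) with low-rank layers. Their aim is to infer the breadth and depth of the network from the map. Their work raises four questions.

1. The skip connections require equal input and output ranks. Does a common rank suit both spaces?
2. AS outperforms KLE in their Poisson experiment, but they expect the two to behave alike at large rank. Is that so, and is either basis optimal?
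3. How does sampling error affect the AS basis?
4. How much depth does a given accuracy require?

We answer these questions in the limit of high accuracy. For the Poisson problem of [1], posed on the unit square with input covariance $(\delta-\gamma\Delta)^{-2}$ and solution $u$, the main theorem gives

$$
\lambda_r^{\rm AS}\sim\lambda_r^{\rm POD}\sim \frac{K}{r^{3}},\qquad
K=\frac1{\gamma^{2}}\left(\frac1{8\pi^2}\int_\Omega\int_{\mathbb S^1}\big(\mathbb E|\theta\cdot\nabla u(x)|^2\big)^{1/3}d\theta\,dx\right)^{3}.
$$

The smallest mean squared error of an AS-to-POD surrogate is asymptotic to $K/(2r^2)$. This is the error of the output projection alone. To leading order, discarding all but $r$ input coordinates costs nothing further.

The reason is that the fine scales of the output depend almost linearly on the fine scales of the input, with a random gain set by the coarse scales. The mean squared gain is a function of position and frequency. AS and POD both select the region where this function is largest, so they discard the same information.

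### 1.1 Relevant work

Active subspaces were developed in [2] and extended to vector-valued maps in [3]. They minimize a Poincaré upper bound on the error, and in general need not minimize the error itself. The reduced basis networks of [1, 4, 5] come with upper bounds that add an input tail to an output tail. The closest analysis to ours is that of Luo, O'Leary-Roseberry, Chen and Ghattas [6], which extends such bounds to Hilbert spaces, Sobolev norms and sampled bases. See [7] for a recent survey.

The POD tail is a known lower bound for surrogates with linear decoders [8, 9]. Upper bounds on its decay follow from spatial regularity [9] or sparse Hermite expansions [10], and [11] gives network expression rates for Gaussian inputs. To our knowledge, neither exact spectral asymptotics nor optimality of AS for the true error has been established for these nonlinear PDE maps.

Several ideas in the proofs are classical. Weyl laws for linear integral and pseudodifferential operators are due to Widom [12] and Birman and Solomyak [13]. Replacing a nonlinear map by its linearization at high frequency is Bony's paralinearization [14], of which we prove a version based on translation symmetry. Phase-space limits of projections are Wigner measures [15], and minimizing over them is a standard route to Weyl's law. Our depth upper bound emulates the Moulinec–Suquet iteration [16], following the solver emulation approach of [17].

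### 1.2 Contributions

The main contribution is Theorem 1, which gives the common Weyl law, the optimality of the AS–POD pair, and the exact loss of KLE. Theorem 2 bounds the relative effect of sampling at large rank. Theorem 3 bounds the depth from below. Proposition 1 verifies the hypotheses for diffusion problems, and Theorem 4 shows that the depth exponent is sharp for the Poisson benchmark.

### 1.3 Notation and Assumptions

Let $\Omega=(0,1)^d$ and $m\sim\nu=\mathcal N(0,\mathcal C)$, where

$$
\mathcal C=(\delta-\gamma\Delta)^{-\alpha},\qquad \delta,\gamma>0,\qquad \beta:=\alpha-d/2>0,
$$

with Neumann boundary conditions. Write $m=\mathcal C^{1/2}W$, with $W$ white noise on $L^2(\Omega)$. The KLE basis consists of products of cosines.

Inputs are extended evenly to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, which carries normalized measure. We put $e_\omega(x)=e^{i\omega\cdot x}$ for $\omega\in\pi\mathbb Z^d$, and $\Lambda=(1-\Delta)^{1/2}$. Hölder–Zygmund spaces are denoted by $C^\mu$. Spaces are complexified when needed.

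We consider maps $q(m)=q_0+G(m,g)|_\Omega\in L^2(\Omega)$. Here $q_0$ is fixed, and $g$ is a fixed vector of data on $\mathbb T$ that belongs to $H^\beta$ and to $C^\mu$ for all $\mu<\beta$. We assume that there is $t\in[0,\alpha)$ such that the following hold for every $\kappa\in(0,1)$.

- **(H1)** The map $z\mapsto G(z)$, from pairs $z\in C^\kappa(\mathbb T)$ to real scalar functions in $H^t(\mathbb T)$, is smooth and commutes with translations.
- **(H2)** For every $j\ge1$,
$$
\|D^jG(z)[h_1,\dots,h_j]\|_{H^t}\le C_je^{C_j\|z\|_{C^\kappa}}\|h_1\|_{L^2}\prod_{i\ge2}\|h_i\|_{C^\kappa}.
$$
- **(H3)** Let $B(z)=\Lambda^tD_mG(z)$, which is bounded on $L^2(\mathbb T)$ by (H2). There is a continuous map $\mathbb S^{d-1}\ni\theta\mapsto a_z(\cdot,\theta)\in L^2(\mathbb T)$ such that
$$
\|B(z)e_\omega-a_z(\cdot,\omega/|\omega|)e_\omega\|_{L^2}\to0\quad\text{as }|\omega|\to\infty .
$$

Thus the linearized map smooths by $t$ derivatives and responds to a fast plane wave with amplitude $a_z$. These are deterministic conditions, and Section 4 verifies them in examples.

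## 2. Breadth of Reduced-Basis Surrogates

### 2.1 A common Weyl law for inputs and outputs

Let $T=Dq(m)\mathcal C^{1/2}$. The AS and POD eigenvalues, in decreasing order, are those of

$$
H=\mathbb E[T^*T],\qquad \Sigma=\operatorname{Cov}(q).
$$

The eigenproblem for $H$ is the generalized eigenproblem of [1] in whitened variables. Let $P_r^{\rm AS}$, $\Pi_r^{\rm POD}$ and $P_r^{\rm KLE}$ project onto $r$ leading eigenvectors of $H$, $\Sigma$ and $\mathcal C$, respectively.

Observing $r$ fixed linear functionals of $m$ amounts to observing $PW$ for an orthogonal projection $P$ of rank at most $r$. Among surrogates that depend only on $PW$ and take values in a translate of the range of a projection $\Pi$, the smallest mean squared error is

$$
\operatorname{err}(P,\Pi)=\|(I-\Pi)(q-\mathbb Eq)\|_{L^2_\nu}^2+\|\Pi(q-\mathbb E[q\mid PW])\|_{L^2_\nu}^2. \tag{1}
$$

Let $\langle\cdot\rangle$ denote the average over $\Omega\times\mathbb S^{d-1}$, and let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Define

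$$
p=\frac{2(\alpha+t)}d,\qquad S(x,\theta)=\gamma^{-\alpha}\,\mathbb E|a_{(m,g)}(x,\theta)|^2,\qquad K=\big(c_d\langle S^{1/p}\rangle\big)^p. \tag{2}
$$

We assume $K>0$, and set

$$
\mathcal E(r)=\frac{K\,r^{1-p}}{p-1},\qquad v=\frac{S^{1/p}}{\langle S^{1/p}\rangle}.
$$

**Theorem 1 (Weyl law and optimality of the AS–POD pair).** *As $r\to\infty$:*

*(a) The two spectra satisfy $\lambda_r^{\rm AS}\sim\lambda_r^{\rm POD}\sim Kr^{-p}$.*

*(b) The AS–POD pair is optimal on both sides:*
$$
\operatorname{err}(P_r^{\rm AS},\Pi_r^{\rm POD})\sim\inf_{\operatorname{rank}P\le r}\operatorname{err}(P,I)\sim\inf_{\operatorname{rank}\Pi\le r}\operatorname{err}(I,\Pi)\sim\mathcal E(r).
$$

*(c) The KLE errors are*
$$
\operatorname{err}(P_r^{\rm KLE},I)\sim\langle v^p\rangle\,\mathcal E(r),\qquad
\operatorname{err}(P_r^{\rm KLE},\Pi_r^{\rm POD})\sim\langle\max(v,v^p)\rangle\,\mathcal E(r).
$$
*Both factors exceed one unless $S$ is almost everywhere constant.*

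The proof is in Appendix A.6. The first infimum in (b) covers every network whose first layer has $r$ units, and every placement of $r$ sensors for $m$. The second covers every DeepONet with $r$ trunk functions, and every Galerkin model on a fixed space of dimension $r$. In particular, training the bases together with the network cannot lower the leading error.

Since (1) is monotone in both projections, part (b) also gives

$$
\operatorname{err}(P_{r_M}^{\rm AS},\Pi_{r_Q}^{\rm POD})\sim\mathcal E(\min(r_M,r_Q)).
$$

Extra rank on one side is therefore wasted, and the equal ranks required by a ResNet are the correct allocation. The sum of the AS and POD tails overestimates the squared error by an asymptotic factor of exactly two.

### 2.2 Effects of sampling on the input basis

General bounds for sampled bases control the absolute excess error, for example by a multiple of $\sqrt{r/N}$ for $N$ samples [5, 6, 9]. To push such a bound below $\mathcal E(r)$, one must let $N$ grow with $r$. For AS, a small supplement of KLE modes removes this requirement.

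**Theorem 2 (Rank-independent sample size).** *Let $T_1,\dots,T_N$ be independent samples of $T$, and let $0<\eta\le1$. Let $\widehat P_r$ project onto the span of $r$ leading eigenvectors of $N^{-1}\sum_iT_i^*T_i$ and the first $\lceil\eta r\rceil$ KLE modes. Then, with $C$ independent of $N$ and $\eta$,*
$$
\mathbb E\left[\limsup_{r\to\infty}\frac{\operatorname{err}(\widehat P_r,I)}{\mathcal E(r)}\right]\le1+\frac{C\eta^{1-p}}{\sqrt N}.
$$

The proof is in Appendix A.7. One set of linearization points serves all large ranks, because each Jacobian carries information at every frequency. The number of linearized solves used to extract the basis still grows with $r$.

## 3. Depth of Reduced Basis ResNets

A reduced basis ResNet of breadth $r$, layer rank $k$ and depth $L$ has the form

$$
h_0=Vm,\qquad h_{l+1}=h_l+w_{1l}\,\sigma(w_{0l}h_l+b_l),\qquad \widetilde q=b+\Phi h_L, \tag{3}
$$

where $w_{1l},w_{0l}^T\in\mathbb R^{r\times k}$. We allow any linear encoder $V$ and decoder $\Phi$.

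The skip connections carry the linear part of the map. Let $q^{\rm nl}$ be the remainder after subtracting from $q$ its best affine approximation in $L^2_\nu$, that is, its Wiener chaos components of orders zero and one. Let $\lambda_i^{\rm nl}$ be the eigenvalues of $\operatorname{Cov}(q^{\rm nl})$. Define $K_{\rm nl}$ as in (2), with $S$ replaced by

$$
S_{\rm nl}=\gamma^{-\alpha}\,\mathbb E|a_{(m,g)}-\mathbb Ea_{(m,g)}|^2 .
$$

**Theorem 3 (Necessary breadth and depth).** *We have $i^p\lambda_i^{\rm nl}\to K_{\rm nl}$. For any activation and any weights, a network (3) with $\|q-\widetilde q\|_{L^2_\nu}\le\zeta$ must satisfy, as $\zeta\to0$,*
$$
r\ge(1-o(1))\left(\frac{K}{(p-1)\zeta^2}\right)^{\frac1{p-1}},\qquad
kL\ge(1-o(1))\left(\frac{K_{\rm nl}}{(p-1)\zeta^2}\right)^{\frac1{p-1}}.
$$

The proof is in Appendix A.8. The breadth bound is set by the second moment of the amplitude, and the depth bound by its variance. This quantifies the distinction between compressibility and nonlinearity drawn in [1].

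## 4. Application to Parametric PDE Maps

Let $d\ge2$, and let $q(m)=u$ solve $-\nabla\cdot(e^m\nabla u)=f_0$ in $\Omega$. We consider two settings.

- **(P)** The source is zero, $u=0$ on $\{x_d=0\}$, $u=1$ on $\{x_d=1\}$, and the flux vanishes on the other faces. For $d=\alpha=2$ this is the Poisson example of [1].
- **(D)** The boundary values are zero and $f_0\ne0$. Either $f_0\in C_c^\infty(\Omega)$, or $f_0\in L^\infty(\Omega)$ and $\beta\le1$. This includes the lognormal Darcy benchmark with $d=\alpha=2$ and $f_0=1$.

**Proposition 1 (Lognormal diffusion).** *In both settings, (H1)–(H3) hold with $t=1$ and*
$$
a_{(m,g)}(x,\theta)=i\,\theta\cdot\nabla u(x).
$$
*Moreover, $K>0$, $K_{\rm nl}>0$, and $S$ is not constant.*

The proof is in Appendix A.9. The expectation in [1] that AS and KLE behave alike is thus correct for the exponent, but KLE always loses in the constant. Oscillations of $m$ transverse to the flow have no leading-order effect on $u$, and KLE spends modes on them.

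The loss persists for weak noise. In (P) with $d=\alpha=2$, scale the covariance to zero. Then $\nabla u$ tends to a constant unit vector, and

$$
\langle v^3\rangle\longrightarrow\frac12\left(\frac{\sqrt\pi\,\Gamma(4/3)}{\Gamma(5/6)}\right)^3\approx1.38 .
$$

**Theorem 4 (Sharpness of the depth exponent).** *In setting (P) with $\beta\ge1$, there are softplus networks (3) with $k=1$, error at most $\zeta$, and*
$$
r,\ L\le\zeta^{-2/(p-1)-o(1)}.
$$

The proof is in Appendix A.10. The construction uses auxiliary latent coordinates, so it matches the exponents of Theorem 3 without matching its constants. For the example of [1], the minimal depth is $\zeta^{-1+o(1)}$ and the minimal number of dense latent weights is $\zeta^{-2+o(1)}$.

The hypotheses are not specific to diffusion. They hold immediately for $q=e^m$, with $t=0$ and $a=e^m$. They also hold for $-\Delta u+e^mu=1$ with Neumann conditions and $\alpha>2$, with $t=2$ and $a=-e^mu$. In that case $(-\Delta+e^m)^{-1}$ maps $L^\infty\to L^\infty$ and $L^2\to H^2$ with norms at most $Ce^{C\|m\|_\infty}$, which gives (H2). Compactness of $\Lambda^2(-\Delta+e^m)^{-1}-I$ gives (H3).

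## 5. Conclusion

One function $S$ determines the AS spectrum, the POD spectrum and the best error available from linear reduction on either side of the map. The equal-rank AS-to-POD reduction used in [1] attains that error asymptotically. The variance of the same amplitude gives a lower bound on depth.

The results concern continuum, full-state outputs on a box. They do not cover finitely many point observations, such as the Helmholtz example of [1]. They also do not assert that a training algorithm finds the optimal latent map.

## Appendix A. Analysis

### A.1 Preliminaries

We use three projections.

- $E_s$ projects $L^2(\Omega)$ onto the cosines of frequency at most $s$. Its rank is asymptotic to $c_ds^d$.
- $Q_s$ projects $L^2(\mathbb T)$ onto frequencies $|\omega|>s$.
- $\Theta_s$ projects $L^2(\Omega)$ onto the restrictions of trigonometric polynomials of frequency at most $s$. Its rank is $O(s^d)$, and $\|(I-\Theta_s)(F|_\Omega)\|\le C\|Q_sF\|$.

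Put $m_n=E_nm$. The normalized cosines are uniformly bounded. Sobolev embedding, Fernique's theorem [18] and conditional Jensen therefore give, for $\mu<\beta$ and some $c>0$,

$$
\sup_n\mathbb Ee^{c\|m_n\|_{C^\mu}^2}\le\mathbb Ee^{c\|m\|^2_{C^\mu}}<\infty. \tag{4}
$$

For $2\kappa<\beta$, the pointwise variance of $\Lambda^{2\kappa}(m-m_n)$ is $O(n^{4\kappa-2\beta})$. Sobolev embedding then gives

$$
\|m-m_n\|_{C^\kappa}=O(n^{-\beta+2\kappa})\quad\text{in every moment.} \tag{5}
$$

Let $g_n\to g$ be mollifications, and write $z=(m,g)$ and $z_n=(m_n,g_n)$. By (H2),

$$
\mathbb E\|B(z)-B(z_n)\|^4\to0. \tag{6}
$$

For a trigonometric polynomial $h$, (H3) gives $e_{-\omega}B(z)(he_\omega)\to a_z(\cdot,\theta)h$ when $|\omega|\to\infty$ and $\omega/|\omega|\to\theta$. Hence, almost everywhere,

$$
|a_z|\le\|B(z)\|,\qquad |a_z-a_{z'}|\le\|B(z)-B(z')\|. \tag{7}
$$

We also use the Gaussian subspace Poincaré inequality [3, 6]. If $F$ is Hilbert-valued and has a square-integrable Sobolev derivative with respect to $W$, then

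$$
\|F-\mathbb E[F\mid PW]\|_{L^2_\nu}^2\le\mathbb E\|D_WF\,(I-P)\|_{\rm HS}^2. \tag{8}
$$

By (H2), (4) and (5), this applies to $q$, with $D_Wq=T$.

### A.2 A chain rule for finite differences

Let $\delta_yF=F(\cdot+y)-F$. Averaging Parseval's identity over $y$ gives, for each integer $J\ge1$,

$$
\|Q_sF\|^2\le C_J\operatorname*{avg}_{|y|\le1/s}\|\delta_y^JF\|^2. \tag{9}
$$

**Lemma 1.** *Let $F:C^\kappa\to L^2(\mathbb T)$ be smooth and commute with translations, with $\|D^jF(z)\|\le C_je^{C_j\|z\|_{C^\kappa}}$ for $j\ge1$. Let $\mu>0$, and let $J\ge2$ be an integer with $J>\mu$. For $z\in C^{\mu+\kappa}$, $|y|\le1$ and $s\ge1$,*
$$
\|\delta_y^JF(z)-DF(z)\delta_y^Jz\|\le M|y|^{\min(J,\mu+1,2\mu)},\qquad \|Q_sF(z)\|\le Ms^{-\mu},
$$
*where $M=C\exp(C\|z\|_{C^{\mu+\kappa}})$.*

*Proof.* The standard Hölder estimate is $\|\delta_y^iz\|_{C^\kappa}\le C|y|^{\min(i,\mu)}\|z\|_{C^{\mu+\kappa}}$. The Newton polynomial $Y(\tau)=\sum_{i=0}^J\binom\tau i\delta_y^iz$ satisfies $Y(j)=z(\cdot+jy)$ for $j=0,\dots,J$. Translation symmetry gives

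$$
\delta_y^JF(z)=\int_{[0,1]^J}(F\circ Y)^{(J)}(\tau_1+\dots+\tau_J)\,d\tau .
$$

On $[0,J]$ we have $Y^{(i)}=O(|y|^{\min(i,\mu)})$ and $Y-z=O(|y|^{\min(1,\mu)})$ in $C^\kappa$, and $Y^{(J)}=\delta_y^Jz$.

Expand the integrand by the chain rule. The term $DF(Y)Y^{(J)}$ differs from $DF(z)\delta_y^Jz$ by at most $M|y|^{\mu+\min(1,\mu)}$. Every other term contains at least two derivatives of $Y$, whose orders sum to $J$. Its exponent is $J$ if all these orders are at most $\mu$, and is at least $\mu+\min(1,\mu)$ otherwise. This proves the first bound. It implies $\|\delta_y^JF(z)\|\le M|y|^\mu$, and (9) gives the second. ∎

By (H1) and (H2), the lemma applies to $\Lambda^tG$ and to $(z,h)\mapsto B(z)h$. It also applies, with constants independent of $\omega$, to

$$
z\mapsto e_{-\omega}B(z)e_\omega,\qquad z\mapsto e_{-\omega}B(z)^*e_\omega. \tag{10}
$$

These maps commute with translations because the phases of the two exponentials cancel.

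### A.3 Phase-space densities of subspaces

Give $Z=\Omega\times\mathbb R^d$ the measure $(2\pi)^{-d}dx\,d\xi$. Whenever $r$ is the index, put $s=r^{1/d}$ and $|X|_r=r^{-1/2}\|X\|_{\rm HS}$. Define operators on $L^2(\Omega)$ by

$$
\operatorname{Op}(f)h=\sum_\omega\widehat h(\omega)f(\cdot,\omega/s)e_\omega\big|_\Omega ,
$$

where $\widehat h$ denotes the Fourier coefficients of the even extension. Restricting an operator to even functions does not increase its Hilbert–Schmidt norm, so

$$
\|\operatorname{Op}(f)\|_{\rm HS}^2\le\sum_\omega\|f(\cdot,\omega/s)\|^2_{L^2(\Omega)}. \tag{11}
$$

A *test symbol* is a function $\psi(x,\xi)=\int\check\psi(x,y)e^{-i\xi\cdot y}dy$ with $\check\psi\in C_c^\infty(\Omega\times\mathbb R^d)$. Test symbols form an algebra that is closed under conjugation and dense in $L^2(Z)\cap L^4(Z)$. For large $r$, $\operatorname{Op}(\psi)$ has kernel $s^d\check\psi(x,s(x-y))$. It is then bounded uniformly in $r$, and $|\operatorname{Op}(\psi)|_r=\|\psi\|_{L^2(Z)}$.

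For $f\in L^2(Z)$, write $X_r\simeq f$ if $\limsup_r|X_r-\operatorname{Op}(\psi)|_r\to0$ as test symbols $\psi$ tend to $f$ in $L^2(Z)$. This relation is linear and implies $|X_r|_r\to\|f\|$. For test symbols,

$$
\operatorname{Op}(\psi)^*\simeq\bar\psi,\qquad \operatorname{Op}(\psi)\operatorname{Op}(\psi')\simeq\psi\psi', \tag{12}
$$

since the relevant kernels differ by $O(s^{d-1})$ on a set of measure $O(s^{-d})$.

Applying (11) to $f-\psi$ and passing to the limit in the Riemann sum shows that $\operatorname{Op}(f)\simeq f$ whenever $\xi\mapsto f(\cdot,\xi)\in L^2(\Omega)$ is continuous off a sphere and is $O((1+|\xi|)^{-dp/2})$. Since $E_{cs}=\operatorname{Op}(1_{|\xi|\le c})$, it follows that

$$
P_r^{\rm KLE}\simeq1_{A_0},\qquad A_0=\{c_d|\xi|^d<1\}. \tag{13}
$$

Orthogonal projections $P_r$ of rank $O(r)$ have *density* $\rho$ if $r^{-1}\operatorname{tr}(P_r\operatorname{Op}(\psi))\to\int\rho\psi$ for all test symbols. We use this definition along subsequences as well.

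**Lemma 2.**

1. *Every sequence of projections of rank $O(r)$ has a subsequence with a density $\rho$. It satisfies $0\le\rho\le1$ and $\int\rho\le\limsup r^{-1}\operatorname{rank}P_r$.*
2. *If $P_r$ has density $\rho$ and $X_r\simeq f$, then $|X_r(I-P_r)|_r^2$ and $|(I-P_r)X_r|_r^2$ both tend to $\int(1-\rho)|f|^2$.*
3. *We have $P_r\simeq1_A$ if and only if $P_r$ has density $1_A$ and $r^{-1}\operatorname{rank}P_r\to|A|$. In that case $X_r\simeq f$ implies $P_rX_r\simeq1_Af$.*
4. *Every set $A$ of finite measure admits projections $P_r\simeq1_A$.*

*Proof.* By Cauchy–Schwarz, $\limsup_r|r^{-1}\operatorname{tr}(P_r\operatorname{Op}(\psi))|\le C\|\psi\|$. A diagonal argument and the Riesz theorem give a density $\rho\in L^2$. By (12), both $|\operatorname{Op}(\psi)P_r|_r^2$ and $|P_r\operatorname{Op}(\psi)|_r^2$ tend to $\int\rho|\psi|^2$. This limit lies in $[0,\|\psi\|^2]$, so $0\le\rho\le1$. Approximation gives part 2.

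If $\psi=\psi_1(x)\psi_2(\xi)$ with $0\le\psi_i\le1$, then $\|\operatorname{Op}(\psi)\|\le1$ for large $r$. Thus $\int\rho\psi\le\limsup r^{-1}\operatorname{rank}P_r$. Letting $\psi\to1$ pointwise completes part 1.

The equivalence in part 3 follows by expanding $|P_r-\operatorname{Op}(\psi)|_r^2$. For the product, use

$$
|P_rX_r-\operatorname{Op}(\psi\psi')|_r\le|X_r-\operatorname{Op}(\psi')|_r+|P_r-\operatorname{Op}(\psi)|_r\|\operatorname{Op}(\psi')\|+o(1),
$$

and let first $\psi\to1_A$ and then $\psi'\to f$.

For part 4, take a real $\psi$, let $Y_r$ be the self-adjoint part of $\operatorname{Op}(\psi)$, and set $P_r=1_{(1/2,\infty)}(Y_r)$. The scalar inequality $|1_{y>1/2}-y|\le2|y^2-y|$ and (12) give $\limsup|P_r-Y_r|_r\le2\|\psi^2-\psi\|$. Let $\psi\to1_A$ in $L^2\cap L^4$ and take a diagonal sequence. ∎

We will often *enlarge* $P_r$ by adding at most $C\varepsilon^dr$ directions to its range. Part 1, applied to the difference of the two projections, shows that the new density $\rho_\varepsilon$ satisfies

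$$
\rho_\varepsilon\ge\rho,\qquad \int(\rho_\varepsilon-\rho)\le C\varepsilon^d. \tag{14}
$$

### A.4 High-frequency structure of the map

Let $T_z=(D_mG(z)\mathcal C^{1/2}\,\cdot\,)|_\Omega$, and put

$$
f_z(x,\xi)=\gamma^{-\alpha/2}|\xi|^{-\alpha-t}a_z(x,\xi/|\xi|).
$$

**Lemma 3.** *Let $z\in C^\mu$ for all $\mu<\beta$. For every $\varepsilon>0$,*
$$
X_r^\varepsilon(z):=r^{p/2}\,T_z(I-E_{\varepsilon s})\simeq f_z1_{|\xi|>\varepsilon}.
$$
*Moreover, $\sup_r|X_r^\varepsilon(z)|_r\le C_\varepsilon\exp(C\|z\|_{C^{\mu_0}})$ for a fixed $\mu_0<\beta$.*

*Proof.* Since $t<\alpha$, we can choose $\max(0,t-d/2)<\mu<\mu_0=\mu+\kappa<\beta$. Let $M$ denote any bound of the form $C\exp(C\|z\|_{C^{\mu_0}})$. Set

$$
d_\omega=|\omega|^t\Lambda^{-t}B(z)e_\omega-a_z(\cdot,\omega/|\omega|)e_\omega .
$$

We claim that

$$
R^{-d}\sum_{R\le|\omega|<2R}\|d_\omega\|^2\ \text{ is at most $M$ for $R\ge\pi$, and tends to }0\text{ as }R\to\infty. \tag{15}
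$$

Split $B(z)e_\omega$ by $Q_{|\omega|/2}$. The multiplier $|\omega|^t\Lambda^{-t}Q_{|\omega|/2}$ has norm at most $2^t$. After conjugation by $e_\omega$ it converges strongly to the identity, and hence uniformly on the compact set $\{a_z(\cdot,\theta)\}_\theta$. By (H3),

$$
\big\||\omega|^t\Lambda^{-t}Q_{|\omega|/2}B(z)e_\omega-a_z(\cdot,\omega/|\omega|)e_\omega\big\|
$$

is bounded by $M$ and tends to zero.

The remaining output frequencies satisfy $|\omega'|\le|\omega|/2$, so $|\omega'|\le R$ and $|\omega-\omega'|\ge R/2$. Sum first over $\omega$, and apply Lemma 1 to the second map in (10). The total squared contribution is at most

$$
CR^{2t}\sum_{|\omega'|\le R}(1+|\omega'|)^{-2t}\big\|Q_{R/3}(e_{-\omega'}B(z)^*e_{\omega'})\big\|^2
\le MR^{-2\mu}(R^{2t}+R^d)\log R .
$$

This is $M\cdot o(R^d)$ by the choice of $\mu$, which proves (15).

Finally, $\mathcal C^{1/2}$ has multiplier $\gamma^{-\alpha/2}|\omega|^{-\alpha}(1+o(1))$. Sum (15) over the dyadic shells above $\varepsilon s$, using (11) and $2(\alpha+t)>d$. This gives the uniform bound, and also $|X_r^\varepsilon(z)-\operatorname{Op}(f_z1_{|\xi|>\varepsilon})|_r\to0$. ∎

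Return now to the random pair $z=(m,g)$, and define

$$
q_n=T_{z_n}(I-E_n)W .
$$

Conditionally on $E_nW$, this is a centered Gaussian field.

**Lemma 4.** *We have*
$$
\lim_{n\to\infty}\limsup_{s\to\infty}\ s^{d(p-1)}\,\mathbb E\|(I-\Theta_s)(q-\mathbb Eq-q_n)\|^2=0. \tag{16}
$$
*For fixed $n$, the quantity $\mathbb E\|(I-\Theta_{2s})T_{z_n}E_s\|_{\rm HS}^2$ decays faster than every power of $s$.*

*Proof.* Fix an integer $J>\max(1,\beta)$. Choose $\mu+\kappa<\beta$ with $\min(J,\mu+1,2\mu)>\beta$. Parseval's identity and equivalence of Gaussian moments give

$$
(\mathbb E\|\delta_y^Jm\|_{L^2}^4)^{1/4}\le C|y|^\beta,\qquad \|\delta_y^Jg\|_{L^2}=o(|y|^\beta).
$$

Apply Lemma 1 to $\Lambda^tG$ at $z$, using (H2) for the term containing $\delta_y^Jg$. Apply it also to $(z',h)\mapsto B(z')h$ at $(z_n,m-m_n)$, noting that $\delta_y^Jz_n=O(|y|^J)$. For fixed $n$ we obtain, in mean square,

$$
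\begin{aligned}
\delta_y^J\Lambda^tG(z)&=B(z)\delta_y^Jm+o(|y|^\beta),\\
\delta_y^J[B(z_n)(m-m_n)]&=B(z_n)\delta_y^Jm+o(|y|^\beta).
\end{aligned}
$$

Put $U_n=G(z)-D_mG(z_n)(m-m_n)$. Subtract the two expansions and use Cauchy–Schwarz and (9):

$$
\limsup_{s\to\infty}s^{2\beta+2t}\,\mathbb E\|Q_sU_n\|^2\le C\big(\mathbb E\|B(z)-B(z_n)\|^4\big)^{1/2}.
$$

Now $2\beta+2t=d(p-1)$ and $q-\mathbb Eq-q_n=(U_n-\mathbb EU_n)|_\Omega$. Hence (6) proves (16).

For $|\omega|\le s$ we have $\|Q_{2s}B(z_n)e_\omega\|\le\|Q_s(e_{-\omega}B(z_n)e_\omega)\|$. Since $z_n$ is smooth, Lemma 1 applies with arbitrarily large $\mu$. Its constants have all moments because $m_n$ is a finite-dimensional Gaussian. Summing against the eigenvalues of $\mathcal C$ proves the last assertion. ∎

### A.5 From densities to eigenvalues

Extend $S$ to $Z$ by $S(x,\xi)=|\xi|^{-dp}S(x,\xi/|\xi|)$, so that $S=\mathbb E|f_z|^2$. In the variable $\tau=c_d|\xi|^d$, integration over $Z$ is $\int_0^\infty\langle\cdot\rangle\,d\tau$, and

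$$
S=K(v/\tau)^p,\qquad A:=\{S>K\}=\{\tau<v\},\qquad |A|=1,\qquad \int_{A^c}S=\frac K{p-1}. \tag{17}
$$

If $0\le\rho\le1$ and $\int\rho\le1$, then

$$
\int(1-\rho)S-\int_{A^c}S\ge\int|1_A-\rho|\,|S-K|. \tag{18}
$$

Since $\{S=K\}$ is null, $1_A$ is the unique minimizer of $\int(1-\rho)S$. Denote the minimum by $\mathcal I(S)$. The same definitions apply to any bounded nonnegative function on $\Omega\times\mathbb S^{d-1}$. For the zero function we take $A=\emptyset$.

We say that a positive trace-class operator $\mathsf H$ *has symbol* $S$ if the following holds for each $\varepsilon>0$. There are projections $L_r^\varepsilon$, of rank at most $C\varepsilon^dr$ for large $r$, such that

$$
r^{p-1}\operatorname{tr}\mathsf H(I-P_r)\to\int_{|\xi|>\varepsilon}(1-\rho)S \tag{19}
$$

whenever $P_r\ge L_r^\varepsilon$ has density $\rho$. The constant $C$ is independent of $\varepsilon$.

**Lemma 5.** *If $\mathsf H$ has symbol $S$, its eigenvalues satisfy*
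$$
r^{p-1}\sum_{i>r}\lambda_i\to\mathcal I(S),\qquad r^p\lambda_r\to K .
$$
*Every density $\rho$ of its leading rank-$r$ spectral projections satisfies $\int(1-\rho)S=\mathcal I(S)$. If $K>0$, these projections are $\simeq1_A$.*

*Proof.* Let $P_r$ have rank $r$ and density $\rho$. Enlarging it by $L_r^\varepsilon$ decreases $\operatorname{tr}\mathsf H(I-P_r)$. Apply (19) along further subsequences and let $\varepsilon\to0$. By (14) and Fatou's lemma,

$$
\liminf r^{p-1}\operatorname{tr}\mathsf H(I-P_r)\ge\int(1-\rho)S\ge\mathcal I(S). \tag{20}
$$

Conversely, take $P_r\simeq1_A$ from Lemma 2 and enlarge it by $L_r^\varepsilon$. Its rank is eventually at most $(1+C\varepsilon^d)r$, and every limit in (19) is at most $\mathcal I(S)$. Letting $\varepsilon\to0$ proves the tail asymptotics, by the variational characterization of eigenvalue sums.

By monotonicity, $\lambda_r$ lies between the averages of $\lambda_i$ over $(r,(1+\eta)r]$ and over $((1-\eta)r,r]$. Letting $r\to\infty$ and then $\eta\to0$ gives $r^p\lambda_r\to K$. The remaining claims follow from (20), (18) and Lemma 2(3). ∎

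**Lemma 6.** *Both $H$ and $\Sigma$ have symbol $S$, and $\operatorname{Cov}(q^{\rm nl})$ has symbol $S_{\rm nl}$.*

*Proof.* For $H$, take $L_r^\varepsilon=E_{\varepsilon s}$. If $P_r\ge E_{\varepsilon s}$, then

$$
r^{p-1}\operatorname{tr}H(I-P_r)=\mathbb E|X_r^\varepsilon(z)(I-P_r)|_r^2 .
$$

Lemmas 2 and 3 give (19), by dominated convergence and (4).

For $\Sigma$, take $L_r^\varepsilon=\Theta_{2\varepsilon s}$. For fixed $n$, conditional Gaussianity and the last assertion of Lemma 4 give

$$
r^{p-1}\mathbb E\|(I-P_r)q_n\|^2=\mathbb E|(I-P_r)X_r^\varepsilon(z_n)|_r^2+o(1)\to\int_{|\xi|>\varepsilon}(1-\rho)\,\mathbb E|f_{z_n}|^2 .
$$

Let $n\to\infty$. By (16) we may replace $q_n$ with $q-\mathbb Eq$ on the left. By (6) and (7), the right side tends to the integral in (19).

Removing the affine part is a contraction of $L^2_\nu$ that commutes with deterministic output operators. Thus (16) also holds for $q^{\rm nl}-q_n^{\rm nl}$, where

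$$
q_n^{\rm nl}=(T_{z_n}-\mathbb ET_{z_n})(I-E_n)W .
$$

If $z_n'$ is an independent copy of $z_n$, then

$$
\mathbb E\|(I-P_r)q_n^{\rm nl}\|^2=\tfrac12\mathbb E\|(I-P_r)(T_{z_n}-T_{z_n'})(I-E_n)\|_{\rm HS}^2 .
$$

The preceding argument now gives the symbol $\frac12\mathbb E|f_z-f_{z'}|^2=S_{\rm nl}$. ∎

### A.6 Proof of Theorem 1

Lemmas 5 and 6 prove (a) and show that both eigenvalue tails are asymptotic to $\mathcal E(r)$. The POD tail equals $\inf_\Pi\operatorname{err}(I,\Pi)$. The lemmas also show that the two bases select the same region of phase space:

$$
P_r^{\rm AS}\simeq1_A,\qquad \Pi_r^{\rm POD}\simeq1_A. \tag{21}
$$

**The Poincaré inequality is asymptotically an equality.** Fix $\varepsilon>0$, let $P_r\ge E_{\varepsilon s}$, and let $\Pi_r$ be any projections. We claim that

$$
\|\Pi_r(q-\mathbb E[q\mid P_rW])\|_{L^2_\nu}^2=\mathbb E\|\Pi_rT(I-P_r)\|^2_{\rm HS}+o(r^{1-p}). \tag{22}
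$$

For fixed $n$ and large $r$, the pair $z_n$ is determined by $P_rW$. Hence

$$
q_n-\mathbb E[q_n\mid P_rW]=T_{z_n}(I-P_r)W,
$$

and (22) holds exactly with $(q_n,T_{z_n})$ in place of $(q,T)$. Moreover,

$$
D_W(q-q_n)(I-P_r)=(T-T_{z_n})(I-P_r).
$$

By (8), replacing $(q_n,T_{z_n})$ with $(q,T)$ changes the square root of either side by at most

$$
r^{(1-p)/2}\big(\mathbb E|X_r^\varepsilon(z)-X_r^\varepsilon(z_n)|_r^2\big)^{1/2}.
$$

The expectation tends to $\mathbb E\int_{|\xi|>\varepsilon}|f_z-f_{z_n}|^2$, which vanishes as $n\to\infty$. Both sides of (22) are $O(r^{1-p})$, so the claim follows.

**Lower bound for arbitrary encoders.** Enlarge any $P_r$ of rank at most $r$ by $E_{\varepsilon s}$. This can only decrease the error. Thus (22) gives

$$
\operatorname{err}(P_r,I)\ge\sum_{i>(1+C\varepsilon^d)r}\lambda_i^{\rm AS}-o(r^{1-p}).
$$

Letting $\varepsilon\to0$ shows that $\inf_P\operatorname{err}(P,I)\ge(1-o(1))\mathcal E(r)$.

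**Upper bound for the AS–POD pair.** Write $P=P_r^{\rm AS}$ and $\Pi=\Pi_r^{\rm POD}$, and let $P'$ be $P$ enlarged by $E_{\varepsilon s}$. By (8), the second term of (1) is at most

$$
\mathbb E\|\Pi T(I-P)\|_{\rm HS}^2\le\operatorname{tr}H(I-P)-\mathbb E\|(I-\Pi)T(I-P')\|_{\rm HS}^2 .
$$

Pass to any subsequence on which $P'$ has a density $\rho_\varepsilon$. By (21) and Lemmas 2 and 3, the right side multiplied by $r^{p-1}$ tends to

$$
\int_{A^c}S-\int_{A^c\cap\{|\xi|>\varepsilon\}}(1-\rho_\varepsilon)S\le CK\varepsilon^d .
$$

Here we used (14) and the bound $S\le K$ on $A^c$. Since $\varepsilon$ is arbitrary, the second term of (1) is $o(r^{1-p})$. The first term is the POD tail. Together with $\operatorname{err}(P,I)\le\operatorname{err}(P,\Pi)$, this proves (b).

**The KLE errors.** If $c_d\varepsilon^d<1$, then $P_r^{\rm KLE}\ge E_{\varepsilon s}$ for large $r$. Equations (13), (17), (21) and (22) give

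$$
r^{p-1}\operatorname{err}(P_r^{\rm KLE},I)\to\int_{A_0^c}S=\frac{K\langle v^p\rangle}{p-1}
$$

and

$$
r^{p-1}\operatorname{err}(P_r^{\rm KLE},\Pi_r^{\rm POD})\to\int_{A^c}S+\int_{A\setminus A_0}S=\frac{K\langle\max(v,v^p)\rangle}{p-1}.
$$

The last integral is over $\tau>\min(1,v)$. Since $\langle v\rangle=1$ and $p>1$, Jensen's inequality gives $\langle v^p\rangle>1$ unless $v$ is constant. ∎

### A.7 Proof of Theorem 2

Fix the samples $z^{(1)},\dots,z^{(N)}$. By Lemmas 2 and 3, the empirical AS operator almost surely has symbol $\widehat S=N^{-1}\sum_i|f_{z^{(i)}}|^2$.

Choose $\varepsilon$ with $c_d\varepsilon^d=\eta/2$, so that $\widehat P_r\ge E_{\varepsilon s}$ for large $r$. Every density $\rho$ of $\widehat P_r$ dominates a density of the empirical spectral projections. Lemma 5 therefore gives $\int(1-\rho)\widehat S\le\mathcal I(\widehat S)$. By (8), and (19) for $H$,

$$
\limsup_r r^{p-1}\operatorname{err}(\widehat P_r,I)\le\mathcal I(\widehat S)+\int_{|\xi|>\varepsilon}|S-\widehat S| .
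$$

Now average over the samples. For the first term, $\mathbb E\,\mathcal I(\widehat S)\le\mathbb E\int_{A^c}\widehat S=\mathcal I(S)$. For the second, (7) gives $\mathbb E|S-\widehat S|\le CN^{-1/2}|\xi|^{-dp}$, whose integral over $|\xi|>\varepsilon$ is $C\eta^{1-p}N^{-1/2}$. ∎

### A.8 Proof of Theorem 3

Lemmas 5 and 6 give the asymptotics of $\lambda_i^{\rm nl}$. The network takes values in an affine space of dimension at most $r$, so $\zeta^2\ge\sum_{i>r}\lambda_i^{\rm POD}$.

Let $\Pi$ project onto the span of the columns of all the $\Phi w_{1l}$. Its rank is at most $kL$, and $(I-\Pi)\widetilde q=(I-\Pi)(b+\Phi Vm)$ is affine in $W$. Therefore

$$
\zeta^2\ge\|(I-\Pi)q^{\rm nl}\|_{L^2_\nu}^2\ge\sum_{i>kL}\lambda_i^{\rm nl}.
$$

Inverting the two tail asymptotics proves the theorem. ∎

### A.9 Proof of Proposition 1

**Periodic formulation.** For a constant vector $\mathbf b$, let $G(m,g)=\chi$ be the mean-zero periodic solution of

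$$
\nabla\cdot(e^mw+g)=0,\qquad w=\mathbf b+\nabla\chi .
$$

This map commutes with translations. It is smooth because it is obtained by inverting a smooth family of isomorphisms.

For (P), take $g=0$ and let $\mathbf b$ be the last coordinate vector. When $m$ is even, uniqueness makes $\chi$ odd in $x_d$ and even in the other variables. Hence $u=x_d+\chi$ on $\Omega$.

For (D), take $\mathbf b=0$ and $g=\nabla\Delta^{-1}\widetilde f_0$, where $\widetilde f_0$ is the extension that is odd in every variable. Then $u=\chi$. The field $g$ is smooth if $f_0\in C_c^\infty$. If $f_0$ is bounded, then $g\in W^{1,\ell}$ for every finite $\ell$, which suffices when $\beta\le1$.

**Condition (H2).** Define $\Gamma_mF=\nabla\phi$, where $\nabla\cdot(e^m\nabla\phi+F)=0$. The energy estimate bounds $\Gamma_m$ on $L^2$ by $e^{\|m\|_\infty}$.

It is also bounded on $C^\kappa$ by $Ce^{C\|m\|_{C^\kappa}}$. To see this, divide the equation by $e^{m(x_0)}$ on a ball about $x_0$ of radius $\frac12(1+\|m\|_{C^\kappa})^{-1/\kappa}$, and rescale to the unit ball. The coefficient then has uniformly bounded ellipticity and Hölder norm. The interior Schauder estimate [19, Chapter 8] bounds the $C^\kappa$ norm of the gradient on the half ball by its $L^2$ norm and the $C^\kappa$ norm of the data. Scaling back costs only a power of the radius.

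We have

$$
w=\mathbf b+\Gamma_m(e^m\mathbf b+g),\qquad Dw[h,h']=\Gamma_m(e^mhw+h'),\qquad D\Gamma_m[h]F=\Gamma_m(e^mh\,\Gamma_mF).
$$

Each higher derivative is thus a finite sum of compositions of $\Gamma_m$ and multiplications, in which every direction occurs once. Estimate each composition in $C^\kappa$ until the direction $h_1$ appears, and in $L^2$ afterwards. This proves (H2).

**Condition (H3).** If $m$ is smooth and $\nabla\phi=\Gamma_m(e^mF)$, then

$$
\nabla\phi-\Gamma_0F=-\nabla\Delta^{-1}\big(\nabla m\cdot(\nabla\phi+F)\big).
$$

Hence $F\mapsto\Gamma_m(e^mF)-\Gamma_0F$ is compact on $L^2$. Uniform approximation extends this to continuous $m$. Since $we_\omega\rightharpoonup0$ and $\Gamma_0=-\nabla\Delta^{-1}\nabla\cdot$, we obtain

$$
B(z)e_\omega=-\Lambda\Delta^{-1}\nabla\cdot(we_\omega)+o(1)=i\,\frac{\omega\cdot w}{|\omega|}\,e_\omega+o(1)
$$

in $L^2$. The last equality is immediate when $w$ is a trigonometric polynomial, and follows in general by density.

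**Nondegeneracy.** The function $S=\gamma^{-\alpha}\mathbb E|\theta\cdot\nabla u|^2$ is continuous up to the boundary, by the Schauder bound and (4). It is not zero, because $u$ is not constant. It vanishes on $\{x_d=0\}$ for tangential $\theta$, so it is not constant.

If $K_{\rm nl}=0$, then $\nabla u$ is deterministic, and the boundary condition makes $u$ deterministic. This contradicts Theorem 1(a). ∎

### A.10 Proof of Theorem 4

We construct a network with error $s^{-\beta-1+o(1)}$, and with breadth and depth $s^{d+o(1)}$. This suffices because $2/(p-1)=d/(\beta+1)$.

**Truncation.** Expand $q(m)$ about $m_s=E_sm$. By independence, Lemma 3 and (4), the linear term has mean square

$$
\mathbb E\|T_{(m_s,0)}(I-E_s)\|^2_{\rm HS}=O(s^{-2\beta-2}).
$$

By (H2) and (5), the remainder is $O(s^{-2\beta+4\kappa})$ in $L^2_\nu$ for every small $\kappa$. Since $\beta\ge1$,

$$
\|q(m)-q(m_s)\|_{L^2_\nu}\le s^{-\beta-1+o(1)}.
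$$

**An arithmetic circuit.** Call a quantity *negligible* if it decays faster than every power of $s$. Let $R=(\log s)^{2/3}$. By (4), the event $\|m_s\|_\infty\le R$ fails with negligible probability. On this event, the Taylor polynomial $\widetilde a$ of degree $\lceil\log s\rceil$ in $m_s-R$ approximates $a=e^{m_s-R}\in[e^{-2R},1]$ with negligible uniform error.

The field $w$ associated with $m_s$ satisfies $w=\mathbf b+\Gamma_0((a-1)w)$. Starting from $w^0=\mathbf b$, iterate

$$
w^{j+1}=\mathbf b+\Gamma_0((\widetilde a-1)w^j).
$$

Since $\|\Gamma_0\|=1$, this is an $L^2$ contraction with factor at most $1-e^{-2R}/2$. After $n=\lceil e^{2R}(\log s)^2\rceil=s^{o(1)}$ steps, $\widetilde\chi=\Delta^{-1}\nabla\cdot w^n$ approximates $G(m_s,0)$ with negligible $L^2$ error.

Every intermediate function is a trigonometric polynomial of degree at most $s^{1+o(1)}$. It is represented exactly by its values on a uniform grid with $s^{d+o(1)}$ nodes, on which $\Gamma_0$ acts linearly. The grid values of $\widetilde\chi$ are therefore computed from the coefficients of $m_s$ by affine maps and $s^{d+o(1)}$ scalar multiplications.

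The maximum principle gives $0\le u\le1$. On the event above we thus have $\|\widetilde\chi\|_{L^2}\le2$, and so $\|\widetilde\chi\|_\infty\le s^{d/2+o(1)}$. Clip the grid values to $[-s^d,s^d]$, interpolate, and add $x_d$. Clipping changes nothing on the event, and makes the $L^2_\nu$ error from its complement negligible.

**Realization by a ResNet.** For softplus $\sigma$, as $\tau\to0$,

$$
\tau^{-2}\big[\sigma(\tau(x+y))+\sigma(-\tau(x+y))-\sigma(\tau(x-y))-\sigma(-\tau(x-y))\big]\to xy
$$

locally uniformly. Also, $\tau[\sigma((x+c)/\tau)-\sigma((x-c)/\tau)]-c$ lies in $[-c,c]$ and converges uniformly to clipping.

The event $\|m_s\|_\infty\le R$ is compact in coefficient space. Replacing each multiplication by four units and each clipping by two therefore gives arbitrary accuracy on it, and preserves the output bound elsewhere.

Give each unit its own latent coordinate, initialized to zero. One rank-one residual layer reads an affine combination of earlier coordinates and writes the value of the unit into that coordinate. The decoder performs the final interpolation. Breadth and depth are both $s^{d+o(1)}$. ∎
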